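\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}{Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\T}{\mathsf{T}}
\newcommand{\dist}{\operatorname{dist}}

\title{Conditional lower bounds for verifying the number of eigenvalues\\of sparse Hermitian eigenproblems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the time needed to verify the number of eigenvalues of a sparse Hermitian matrix of order $n$ in an interval.
The data are rational numbers of $O(\log n)$ bits, and a method may use any untrusted auxiliary data without paying for their computation.
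Our lower bounds are conditional and concern the worst case.
Assume that upper bounds for Max-3-SAT cannot be certified exponentially faster than by exhaustive search.
Consider the seven-point Laplacian plus a diagonal potential on a $p\times p\times q$ grid, where $q=\lceil p^\alpha\rceil$ for a fixed rational $\alpha\ge2$.
We prove that no method verifies the absence of eigenvalues from an interval in time $O((p^3q)^{1-\varepsilon})$, even if it must succeed only when the distance to the spectrum exceeds the radius of the interval by a polynomial factor.
The quantity $p^3q$ is the size of the nested dissection factor, and the exponent is optimal if the matrix multiplication exponent is two.
On cubic grids, the same hypothesis excludes time $O(n^{5/4-\varepsilon})$.
An analogous hypothesis on directed cycles excludes time $O(n^{3/2-\varepsilon})$ for matrices with three nonzero entries per row.
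In contrast, a probabilistic test needs to evaluate only one residual.
\end{abstract}

\section{Introduction}
We consider the cost of verifying how many eigenvalues the Hermitian generalized eigenproblem
\begin{equation}
A\boldsymbol{x}=\lambda B\boldsymbol{x},\quad \boldsymbol{x}\in\mathbb{C}^n\setminus\{\boldsymbol{0}\}
\label{eq:gevp}
\end{equation}
has in a given interval $\Omega=[a,b]$, where $A$ and $B$ are sparse and $B$ is positive semidefinite.
Denote this number by $m$.
Imakura, Morikuni, and Takayasu \cite{IMT2020,IMT2023} enclosed the eigenvalues in $\Omega$ by using contour integrals.
For positive definite $B$, their error bounds for the large linear systems require only residuals and a lower bound of the smallest eigenvalue of $B$.
However, they assumed that $m$ is known, and \cite{IMT2020} left its verification open.
Their methods also need a proof that certain intervals next to $\Omega$ contain no eigenvalue.
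The question is whether these two steps can be made about as cheap as a few residuals.

Known methods for determining $m$ are either rigorous and based on a factorization, or probabilistic.
Behnke \cite{Behnke1988} and Yamamoto \cite{Yamamoto2001} used the LDLT decomposition, and Rump \cite{Rump2006} used the Cholesky decomposition to verify positive definiteness.
These methods suffer from fill-in, particularly in three space dimensions; see \cite{Rump2010} for the challenge that sparse matrices pose to verification.
Di Napoli et al.\ \cite{DiNapoli2016} estimated $m$ by applying filters to random vectors.
Dumas and Kaltofen \cite{DumasKaltofen2014} gave fast interactive certificates for positive semidefiniteness, whose checks may err with a small probability.

Known lower bounds concern either elimination methods or dense matrices.
Hoffman et al.\ \cite{Hoffman1973} and Lipton et al.\ \cite{Lipton1979} bounded the fill-in for all orderings.
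Demmel et al.\ \cite{Demmel2001} showed, under technical assumptions, that guaranteed condition estimation costs as much as testing whether a matrix product is zero.
Chen \cite{Chen2026} proved that deterministic verification of a matrix product in exact real arithmetic has the same exponent $\omega$ as matrix multiplication.
See \cite{Kunnemann2018,Bennett2024} for the integer case.
A matrix with $O(n)$ nonzero entries has room for a dense block of order $O(\sqrt{n})$ only.
Hence, embedding a dense problem gives at most the bound $n^{\omega/2}$.
This is at most $n^{9/8}$ by the recent preprint \cite{OpenAI2026}, and it is trivial if $\omega=2$.

In this study, we answer the above question in the negative, under a hypothesis from fine-grained complexity.
The hypothesis, used in \cite{Chukhin2024}, says that upper bounds for Max-3-SAT on $\nu$ variables cannot be certified in time $O(2^{(1-\varepsilon)\nu})$.
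Our lower bounds hold already for $B=\mathrm{I}$, $m=0$, data of $O(\log n)$ bits, and a polynomially large relative gap around $\Omega$.
They apply to every method that never gives a wrong answer, even if it receives all approximate solutions and factorizations for free.

The main result, Theorem~\ref{th:main}, concerns discrete Schr\"odinger operators on $p\times p\times q$ grids with $q=\lceil p^\alpha\rceil$ and $\alpha\ge2$.
It shows that verification essentially takes as long as writing down the $\Theta(p^3q)$ entries of the nested dissection factor.
Under a second hypothesis, on directed cycles, Theorem~\ref{th:sparse} gives the exponent $3/2$ for general sparse matrices.
It also shows that evaluating $L$ residuals is essentially optimal when $L=\lceil n^\beta\rceil$ given vectors, $0<\beta\le1/2$, are guaranteed to detect every eigenvector for $\Omega$.
Table~\ref{tab:bounds} collects the bounds.
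We are not aware of an earlier lower bound for this problem with an exponent above $\omega/2$ that is not restricted to elimination methods.
Our hard matrices have entries of polynomially varying sizes, and $\Omega$ is polynomially short relative to $\|A\|_2$.
We make no claim about smooth potentials.

\begin{table}[t]
\centering
\caption{Time to verify $m=0$ in the sense of Definition~\ref{def:verifier}, up to arbitrarily small changes of the exponents.}
\label{tab:bounds}
\begin{tabular}{l|ll}
\hline
Matrices & Lower bound & Upper bound\\
\hline
Square grid & -- & $n^{\omega/2}$\\
$p\times p\times q$ grid, $q=\lceil p^\alpha\rceil$, $\alpha\ge2$ & $p^3q$ (Hypothesis~\ref{hyp:sat}) & $p^{2\omega-1}q$\\
Cubic grid & $n^{5/4}$ (Hypothesis~\ref{hyp:sat}) & $n^{2\omega/3}$\\
Three nonzeros per row & $n^{3/2}$ (Hypothesis~\ref{hyp:cycle}) & $n^2$\\
The same with \eqref{eq:visible}, $L=\lceil n^\beta\rceil$, $0<\beta\le1/2$ & $Ln$ (Hypothesis~\ref{hyp:cycle}) & $Ln$\\
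\hline
\end{tabular}
\end{table}

The proofs guess a table of partial sums and let the verification method check it.
This way of limiting derandomization was used by Williams \cite{Williams2016} for polynomial identities; see also K\"unnemann \cite{Kunnemann2018} for dense matrix products.
Musco et al.\ \cite{Musco2018} reduced triangle detection to the approximation of spectral sums.
The new step is to find a table that solves Max-3-SAT and can be checked by a linear nearest-neighbor network in three dimensions, with no loss in size.
We then realize this network by a potential.

We write $[k]=\{1,2,\dots,k\}$ and denote by $\mu(A)$ the smallest modulus of an eigenvalue of a real symmetric matrix $A$.
The \emph{height} of a rational number is the larger of the moduli of its numerator and denominator.
The seven-point Dirichlet Laplacian on a grid $[p_1]\times[p_2]\times[p_3]$ is denoted by $\Delta$.
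It has the entry $6$ on the diagonal and $-1$ for each pair of neighboring points.

Section~\ref{sec:model} fixes the computational model and reviews the hypotheses.
Section~\ref{sec:lower} proves the lower bound on grids, and Section~\ref{sec:upper} gives the corresponding upper bound.
Section~\ref{sec:sparse} treats general sparse matrices.
Section~\ref{sec:conclusions} states what remains open.

\section{Verification with certificates}\label{sec:model}
We measure time on a random access machine whose word length is logarithmic in its running time.
Besides the problem data, an algorithm receives an arbitrary string, called a \emph{certificate}.
We say that it \emph{certifies} a property if it accepts some certificate when the property holds, and none otherwise.
From now on, let $B=\mathrm{I}$ in \eqref{eq:gevp} and let $A$ be real.
For the lower bounds, we take $\Omega=[-\rho,\rho]$.

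\begin{definition}\label{def:verifier}
Let $\kappa$ and $c$ be positive integers.
A \emph{$(\kappa,c)$-verifier} for a class of real symmetric matrices is a deterministic algorithm that receives the nonzero entries of a matrix $A$ of order $n\ge2$ in the class and a number $\rho>0$, all of height at most $n^c$, together with a certificate, and satisfies the following:
\begin{enumerate}
\item If $\mu(A)\le\rho$, then it accepts no certificate.
\item If $\mu(A)\ge n^\kappa\rho$, then it accepts some certificate.
\end{enumerate}
\end{definition}

Any rigorous method for determining $m$ gives a verifier, provided that it succeeds in the second case.
Its approximate solutions, preconditioners, and factors can be put into the certificate.
So can its random numbers, as long as the result is rigorous for every choice of them.

If errors are allowed, then one residual is enough.
The following test is a variant of those of Freivalds \cite{Freivalds1979} and Dixon \cite{Dixon1983}.

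\begin{proposition}\label{prop:random}
Let $\boldsymbol{v}$ be uniformly distributed in $\{-1,1\}^n$, and consider the inequality
\begin{equation}
\|\boldsymbol{v}-A\boldsymbol{y}\|_2+\rho\|\boldsymbol{y}\|_2<n^{-1/2}.
\label{eq:test}
\end{equation}
If $\mu(A)\le\rho$, then with probability at least $1/2$, no $\boldsymbol{y}$ satisfies \eqref{eq:test}.
If $\mu(A)\ge n^2\rho$, then the left-hand side is at most $n^{-3/2}$ for $\boldsymbol{y}=A^{-1}\boldsymbol{v}$.
\end{proposition}
\begin{proof}
Let $\boldsymbol{x}$ be a real unit eigenvector for an eigenvalue in $[-\rho,\rho]$.
The left-hand side of \eqref{eq:test} is at least $|\boldsymbol{x}^\T\boldsymbol{v}|$.
Some entry satisfies $|x_i|\ge n^{-1/2}$, and at least one of the two signs of $v_i$ gives $|\boldsymbol{x}^\T\boldsymbol{v}|\ge|x_i|$.
The second assertion follows from $\|\boldsymbol{v}\|_2=\sqrt{n}$.
\end{proof}

Next, we state the hypotheses.
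An instance of Max-3-SAT is a set of clauses, each with at most three literals, on $\nu$ Boolean variables, together with an integer $\tau$.

\begin{hypothesis}\label{hyp:sat}
For no $\varepsilon>0$ can one certify in time $O(2^{(1-\varepsilon)\nu})$ that every assignment satisfies fewer than $\tau$ clauses.
\end{hypothesis}

\begin{hypothesis}\label{hyp:cycle}
For every $\varepsilon>0$, there is an integer $g\ge3$ such that one cannot certify in time $O(M^{2-\varepsilon})$ that a directed graph with $M$ edges has no cycle of length $g$.
\end{hypothesis}

Hypothesis~\ref{hyp:sat} is the co-nondeterministic hardness of Max-3-SAT assumed by Chukhin et al.\ \cite{Chukhin2024}.
Hypothesis~\ref{hyp:cycle} is the version with certificates of the cycle hypothesis of Ancona et al.\ \cite{Ancona2019}; we do not know an earlier use of this version.
Both are modeled on the nondeterministic strong exponential time hypothesis \cite{Carmosino2016}.
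They are unproved and at least as strong as their deterministic versions.
Our proofs are explicit reductions, so they can also be read as unconditional constructions of fast certification algorithms from fast verifiers.

Finally, we recall the reduction of Max-3-SAT to counting tetrahedra \cite{Lincoln2018}.
Split the variables into three groups with $k$ assignments each and a fourth group with $\ell$ assignments, so that $k^3\ell=2^\nu$.
Index these assignments by $i,j,h\in[k]$ and $z\in[\ell]$.
Each clause misses at least one group.
Hence, the number of satisfied clauses has the form
\[
f_1(i,j,z)+f_2(j,h,z)+f_3(h,i,z)+f_4(i,j,h),
\]
where each term is a nonnegative integer of size $O(\nu^3)$.
For each of the $O(\nu^{12})$ quadruples $(\tau_1,\dots,\tau_4)$ of such integers, let $P_z(i,j)$, $Q_z(j,h)$, $R_z(h,i)$, $U(i,j,h)\in\{0,1\}$ be the indicators of $f_1=\tau_1$, \dots, $f_4=\tau_4$, respectively.
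The number of assignments with these four values is
\begin{equation}
\sum_{i,j,h\in[k]}U(i,j,h)\sum_{z\in[\ell]}P_z(i,j)\,Q_z(j,h)\,R_z(h,i).
\label{eq:count}
\end{equation}

\section{Lower bound on three-dimensional grids}\label{sec:lower}
We decouple the two occurrences of $i$ in the inner sum of \eqref{eq:count}.
Define the $k^2\times k^2$ matrix $Z$ with row index $(h,i')$ and column index $(i,j)$ by
\begin{equation}
Z(h,i';i,j)=\sum_{z\in[\ell]}P_z(i,j)\,Q_z(j,h)\,R_z(h,i').
\label{eq:Z}
\end{equation}
Then, \eqref{eq:count} equals $\sum_{i,j,h}U(i,j,h)Z(h,i;i,j)$, which takes $O(k^3)$ operations once $Z$ is known.
If $\ell\ge k^2$, then a candidate $\tilde{Z}$ for $Z$ has at most $k^2\ell$ entries, which is less than $2^\nu$ by the factor $k$.
We will check the equality $\tilde{Z}=Z$ by an eigenproblem of order $O(k^2\ell)$.

A \emph{network} is a directed acyclic graph with nonzero integer edge weights and two disjoint sets of vertices: \emph{inputs}, which have no incoming edge, and \emph{outputs}, which have no outgoing edge.
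We require all in-degrees and out-degrees to be at most two.
The weight of a path is the product of its edge weights.
The \emph{transfer matrix} $E$ has one row for each output and one column for each input, and its entries are the sums of the weights of the paths between them.
A \emph{gain bound} is an integer $\Gamma\ge1$ such that, for any two vertices, the moduli of the weights of the paths between them sum to at most $\Gamma$.

A \emph{placement} of a graph in a grid with \emph{load} $c_0$ maps the vertices to grid points, at most $c_0$ to each point, so that the ends of each edge differ by at most one in every coordinate.

\begin{lemma}\label{lem:network}
Let $\tilde{Z}$ have entries in $\{0,1,\dots,\ell\}$, and let $\ell'=\ell+k^2$.
From $P_z$, $Q_z$, $R_z$, and $\tilde{Z}$, one can construct in linear time a network with $N=6k^2\ell'$ vertices, transfer matrix $Z-\tilde{Z}$, and gain bound $N^2$, together with a placement in $[k]\times[k]\times[\ell']$ with load six.
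\end{lemma}
\begin{proof}
Identify the indices $z=\ell+1,\dots,\ell'$ with the pairs $(h_0,i_0)\in[k]^2$, and for such $z$ put
\[
P_z(i,j)=-\tilde{Z}(h_0,i_0;i,j),\quad Q_z(j,h)=\delta_{h,h_0},\quad R_z(h,i')=\delta_{i',i_0},
\]
with the Kronecker delta.
The sum in \eqref{eq:Z}, extended over $z\in[\ell']$, then equals $Z-\tilde{Z}$.
Put six vertices $x_1,\dots,x_6$ at each point $(r,s,z)$.
We describe the weighted edges by writing the value of a vertex as a combination of the values of its predecessors:
\begin{align*}
x_1(r,s,z)&=x_1(r,s,z-1), & x_2(r,s,z)&=x_2(r-1,s,z)+P_z(r,s)\,x_1(r,s,z),\\
x_3(r,s,z)&=x_3(r+1,s,z), & x_4(r,s,z)&=x_4(r,s-1,z)+Q_z(s,r)\,x_3(r,s,z),\\
x_5(r,s,z)&=x_5(r,s+1,z), & x_6(r,s,z)&=x_6(r,s,z-1)+R_z(r,s)\,x_5(r,s,z).
\end{align*}
Here, $x_3(k+1,s,z)$ stands for $x_2(k,s,z)$, and $x_5(r,k+1,z)$ stands for $x_4(r,k,z)$.
Terms with a zero index or a zero weight give no edge.
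The inputs are the vertices $x_1(i,j,1)$, and the outputs are the vertices $x_6(h,i',\ell')$.
The graph is acyclic, its in-degrees and out-degrees are at most two, and each edge stays at one point or joins neighboring points.

Give the inputs the values $\xi(i,j)$.
Then, we have
\[
x_3(r,j,z)=\sum_iP_z(i,j)\,\xi(i,j),\quad
x_5(h,s,z)=\sum_jQ_z(j,h)\,x_3(h,j,z),
\]
and $x_6(h,i',\ell')=\sum_zR_z(h,i')\,x_5(h,i',z)$.
Hence, the transfer matrix is $Z-\tilde{Z}$.
A path is determined by its ends and by the layer $z$ in which it visits vertices of the types $x_2,\dots,x_5$, if any.
It contains at most one edge from the type $x_1$ to the type $x_2$, and all its other edges have weight one.
Thus, $\ell\ell'\le N^2$ is a gain bound.
\end{proof}

Next, we make the transfer matrix the dominant block of an inverse, following the idea of Demmel et al.\ \cite{Demmel2001} for dense products.
Order the $N$ vertices of a network topologically.
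Let $F$ be the strictly lower triangular matrix whose $(v,u)$ entry is the weight of the edge from $u$ to $v$.
For a positive integer $t$, let $D$ be the diagonal matrix with $1/t$ at the inputs and outputs and with one elsewhere.
Put
\begin{equation}
G=D-F,\quad S=\begin{bmatrix}0&G\\G^\T&0\end{bmatrix}.
\label{eq:GS}
\end{equation}
Each row of $S$ has between one and three nonzero entries, and $\mu(S)=1/\|G^{-1}\|_2$.

\begin{lemma}\label{lem:inverse}
The block of $G^{-1}$ in the output rows and input columns is $t^2E$, and all other entries have modulus at most $\Gamma t$.
In particular, $\|G^{-1}\|_2\ge t^2$ if $E\ne0$, and $\|G^{-1}\|_2\le N\Gamma t$ if $E=0$.
\end{lemma}
\begin{proof}
Write $D=D_{\mathrm{in}}D_{\mathrm{out}}$, where the diagonal factors differ from $\mathrm{I}$ only at the inputs and at the outputs, respectively.
The input rows and output columns of $F$ vanish, so $G=D_{\mathrm{in}}(\mathrm{I}-F)D_{\mathrm{out}}$.
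The entries of $(\mathrm{I}-F)^{-1}=\sum_{j\ge0}F^j$ are the sums of the path weights.
To obtain $G^{-1}$, we multiply its output rows and its input columns by $t$.
Since $E$ is an integer matrix, the assertions follow.
\end{proof}

We now replace $S$ by a matrix of the form $\Delta+W$ with diagonal $W$.

\begin{lemma}\label{lem:potential}
For every $c_0$, there are integers $C$ and $n_0$ with the following property.
Let a network with $N$ vertices, gain bound $\Gamma=N^2$, and transfer matrix $E$ be placed in $[p_1]\times[p_2]\times[p_3]$ with load $c_0$.
Fix a positive integer $\kappa$, and take a grid with $n\ge n_0$ points whose sides are at least $Cp_1$, $Cp_2$, $Cp_3$.
Then, one can compute in time $O(n)$ a diagonal matrix $W$ and a number $\rho>0$, with heights at most $n^{2\kappa+17}$, such that $A=\Delta+W$ on this grid satisfies
\[
\mu(A)\le\rho\quad\text{if }E\ne0,\qquad \mu(A)\ge n^\kappa\rho\quad\text{if }E=0.
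\]
\end{lemma}
\begin{proof}
Put $t=n^{\kappa+8}$ and $\rho=2t^{-2}$, and form $S$ by \eqref{eq:GS}.
The graph of $S$ has a placement with load $2c_0$.
By Lemma~\ref{lem:routing} in the appendix, the grid has an induced subgraph that arises from this graph by replacing each edge with a path of even length at most $C$.
In particular, $2N\le n$.
Let $H$ be the principal submatrix of $A$ on this subgraph.
We are free to choose the diagonal of $A$, and we do so in three steps.

First, consider an edge $e=uv$ of the graph of $S$, with weight $w=S_{uv}$.
Its path has $2r+1$ interior points for some $r\ge0$.
Give the first of them the diagonal entry $d_e=(-1)^{r+1}/w$, and give the others zero.
Let $T_e$ be the tridiagonal block of $H$ on these points, and let $T_0$ be its trailing block of order $2r$.
The matrix $T_0$ is minus the adjacency matrix of a path of even order.
It is nonsingular, and its inverse has zero diagonal and entries in $\{0,\pm1\}$.
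The vector $\boldsymbol{\phi}=[1,0,-1,0,\dots,(-1)^r]^\T$ satisfies $T_e\boldsymbol{\phi}=d_e\boldsymbol{e}_1$.
Thus, block inversion gives
\begin{equation}
T_e^{-1}=d_e^{-1}\boldsymbol{\phi}\boldsymbol{\phi}^\T+(0\oplus T_0^{-1}).
\label{eq:path}
\end{equation}
Eliminating the interior points therefore adds $-d_e^{-1}$ to the diagonal entries at $u$ and $v$, and creates the entry $-(-1)^rd_e^{-1}=w$ between $u$ and $v$.

Second, give each point $u$ that represents a vertex of the graph of $S$ the diagonal entry $\sum_{e\ni u}d_e^{-1}$.
Then, the Schur complement of $T=\bigoplus_eT_e$ in $H$ is exactly $S$.
Denoting the off-diagonal block of $H$ by $K$, we have
\[
H^{-1}=(0\oplus T^{-1})+JS^{-1}J^\T,\quad J=\begin{bmatrix}\mathrm{I}\\-T^{-1}K\end{bmatrix}.
\]
In particular, $S^{-1}$ is a principal submatrix of $H^{-1}$.
The adjacency matrix of the grid has norm at most six, so $\|K\|_2\le6$.
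Since $|w|\le\Gamma$, it follows from \eqref{eq:path} that $\|T^{-1}\|_2\le2C\Gamma$.
If $E=0$, Lemma~\ref{lem:inverse} now gives $\|H^{-1}\|_2\le C_1N\Gamma^3t\le C_1n^7t$, where $C_1$ depends only on $C$.
For $n\ge3C_1$, we obtain
\begin{equation}
\mu(H)\le t^{-2}\quad\text{if }E\ne0,\qquad \mu(H)\ge3n^\kappa t^{-2}\quad\text{if }E=0.
\label{eq:muH}
\end{equation}

Third, give all remaining grid points the diagonal entry $36t^2+7$.
Then,
\[
A=\begin{bmatrix}H&\hat{K}^\T\\\hat{K}&\hat{H}\end{bmatrix},\quad\|\hat{K}\|_2\le6,\quad\lambda_{\min}(\hat{H})\ge36t^2+1.
\]
Hence, $\Sigma(\lambda)=\hat{K}^\T(\hat{H}-\lambda\mathrm{I})^{-1}\hat{K}$ has norm at most $t^{-2}$ for $|\lambda|\le1$.
Let $\boldsymbol{x}$ be a unit eigenvector of $H$ for an eigenvalue of modulus $\mu(H)$.
The vector with the blocks $\boldsymbol{x}$ and $-\hat{H}^{-1}\hat{K}\boldsymbol{x}$ has norm at least one, and its image under $A$ has the blocks $(H-\Sigma(0))\boldsymbol{x}$ and $\boldsymbol{0}$.
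Thus, $\mu(A)\le\mu(H)+t^{-2}$.
Conversely, let $\lambda\in[-1,1]$ be an eigenvalue of $A$.
The first block $\boldsymbol{x}$ of its eigenvector is nonzero and satisfies $H\boldsymbol{x}=\lambda\boldsymbol{x}+\Sigma(\lambda)\boldsymbol{x}$.
Thus, $\mu(A)\ge\min\{1,\mu(H)-t^{-2}\}$.
Together with \eqref{eq:muH} and $n^\kappa\rho\le1$, these inequalities give the claimed bounds for $\mu(A)$.

Each weight $w$ is either $1/t$ or an integer of modulus at most $n^2$.
Hence, $\rho$ and the entries of $W$ have height at most $37t^2$, which is at most $n^{2\kappa+17}$ for $n\ge37$.
\end{proof}

Algorithm~\ref{alg:reduction} combines these constructions and leads to the main theorem.

\begin{algorithm}[t]
\caption{Certification for Max-3-SAT by an eigenvalue verifier.}
\label{alg:reduction}
\begin{algorithmic}[1]
\REQUIRE Clauses on $\nu$ variables, a threshold $\tau$, and a certificate.
\FOR{each quadruple $(\tau_1,\dots,\tau_4)$ with $\tau_1+\dots+\tau_4\ge\tau$}
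\STATE Compute the arrays $P_z$, $Q_z$, $R_z$, and $U$.
\STATE Read a matrix $\tilde{Z}$ with entries in $\{0,1,\dots,\ell\}$ from the certificate.
\STATE Form the network of Lemma~\ref{lem:network}, and then $A$ and $\rho$ by Lemma~\ref{lem:potential}.
\STATE Run the verifier on $A$, $\rho$, and the next part of the certificate. Reject unless it accepts.
\STATE Reject unless $\sum_{i,j,h}U(i,j,h)\tilde{Z}(h,i;i,j)=0$.
\ENDFOR
\STATE Accept.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
Assume Hypothesis~\ref{hyp:sat}.
Let $\kappa\ge1$, $c\ge2\kappa+17$, and $\varepsilon>0$, and consider the matrices $A=\Delta+W$ with diagonal $W$.
\begin{enumerate}
\item[(a)] For any fixed rational $\alpha\ge2$, there is no $(\kappa,c)$-verifier with time $O((p^3q)^{1-\varepsilon})$ on the $p\times p\times q$ grids with $q=\lceil p^\alpha\rceil$.
\item[(b)] There is no $(\kappa,c)$-verifier with time $O(n^{5/4-\varepsilon})$ on the cubic grids with $n$ points.
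\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that such a verifier exists, and use it in Algorithm~\ref{alg:reduction}.
We may assume that $\nu$ is large.
If $\tilde{Z}\ne Z$, then $\mu(A)\le\rho$ and line~5 rejects.
If $\tilde{Z}=Z$, then $\mu(A)\ge n^\kappa\rho$, some certificate passes line~5, and line~6 evaluates \eqref{eq:count}.
Hence, the algorithm accepts some certificate if and only if every assignment satisfies fewer than $\tau$ clauses.
It remains to choose the sizes.

(a) Put $k=2^{\lfloor\nu/(3+\alpha)\rfloor}$ and $\ell=2^\nu/k^3$.
Then, $k^2\le k^\alpha\le\ell\le2^{3+\alpha}k^\alpha$ and $\ell'\le2\ell$.
Take $p=8Ck$, with $C$ from Lemma~\ref{lem:potential} for $c_0=6$.
Since $\alpha\ge2$, we have $q\ge2^{3\alpha}Ck^\alpha\ge C\ell'$, so the lemma applies.
Moreover, $n=\Theta(k^2\ell)$ and $p^3q=\Theta(2^\nu)$.
The total time is at most
\[
\nu^{O(1)}\left(k^2\ell+(p^3q)^{1-\varepsilon}\right)
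=\nu^{O(1)}\left(2^{(1-1/(3+\alpha))\nu}+2^{(1-\varepsilon)\nu}\right),
\]
which contradicts Hypothesis~\ref{hyp:sat}.

(b) Choose $k$ and $\ell$ as above with $\alpha=2$, and fold the placement of Lemma~\ref{lem:network} into a cube.
With $k_1=\lceil k^{5/3}\rceil$ and $k_2=\lceil k^{4/3}\rceil$, use the map
\[
(r,s,z)\mapsto\left(r+\left\lfloor\frac{kz}{k_1}\right\rfloor,\ s+\left\lfloor\frac{kz'}{k_2}\right\rfloor,\ z''+1\right),\quad
z'=\dist(z,2k_1\mathbb{Z}),\quad z''=\dist(z',2k_2\mathbb{Z}).
\]
A unit step in one of $r$, $s$, $z$ changes each coordinate of the image by at most one.
Since $\ell'=O(k^2)$, all coordinates of the image are $O(k^{4/3})$.
Given an image point, $\lfloor kz'/k_2\rfloor$ is one of $k$ consecutive integers.
So $z'$ lies in a half-open interval of length $k_2$, and the value of $z''$ leaves at most two possibilities for $z'$.
In the same way, each $z'$ leaves at most two possibilities for $z$, and $z$ determines $r$ and $s$.
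We thus have a placement with load $24$.
Lemma~\ref{lem:potential} applies to a cubic grid with $n=\Theta(k^4)=\Theta(2^{4\nu/5})$ points.
The total time is at most $\nu^{O(1)}(2^{4\nu/5}+2^{(1-4\varepsilon/5)\nu})$, which again contradicts Hypothesis~\ref{hyp:sat}.
\end{proof}

We remark that the reduction certifies the exact values of \eqref{eq:count}.
Hence, it is enough to assume that the number of assignments satisfying exactly $\tau$ clauses cannot be certified in time $O(2^{(1-\varepsilon)\nu})$.
Note also that the hard instances are easy for a probabilistic algorithm.
Sending one random sign vector through the network detects $E\ne0$ with probability at least $1/2$ in time $O(n)$.
On these instances, the superlinear cost is due only to the requirement of never being wrong.

\section{Upper bound by nested dissection}\label{sec:upper}
We compare Theorem~\ref{th:main} with the inertia method \cite{Yamamoto2001}, combined with nested dissection \cite{George1973,Lipton1979} and fast matrix multiplication.
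These ingredients are known.
We include a proof to show that suitable shifts make $O(\log n)$ bits sufficient without pivoting.

\begin{theorem}\label{th:upper}
Fix $c$ and $\eta>0$.
Let $A$ be a real symmetric matrix with the sparsity pattern of $\Delta$ on a $p\times p\times q$ grid with $q\ge p$.
Let $a<b$ and the entries of $A$ have height at most $n^c$.
There is an algorithm with certificates of $O(p^3q)$ words and time $O(p^{2\omega-1+\eta}q\log n)$ that either fails or outputs the number of eigenvalues in $[a,b]$.
It succeeds for some certificate if $a$ and $b$ have distance at least $\delta=n^{-c}$ from the spectrum.
\end{theorem}
\begin{proof}
Use every $p$th cross section as a separator.
Split each remaining box recursively into eight boxes by its three middle planes.
Order each separator after the boxes that it separates, and put the cross sections last, in their natural order.
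At level $j\ge0$, there are $O(8^jq/p)$ separators, where we count the cross sections at level zero.
The columns of the triangular factor that belong to such a separator have nonzero entries in only $O(p^2/4^j)$ rows.
These rows belong to the separator and to the boundary of its box, or to the next cross section.
The resulting pattern has $O(\sum_j8^j(q/p)(p^2/4^j)^2)=O(p^3q)$ entries.

For the end point $a$, the certificate contains shifts $\sigma_-\in[a-2\delta/3,a-\delta/3]$ and $\sigma_+\in[a+\delta/3,a+2\delta/3]$.
For each shift $\sigma$, it contains a unit lower triangular matrix $\mathsf{L}$ with the above pattern and a diagonal matrix $\mathsf{D}$.
All these numbers are dyadic with $O(\log n)$ bits.
The algorithm checks, with directed rounding, that
\begin{equation}
\|A-\sigma\mathrm{I}-\mathsf{L}\mathsf{D}\mathsf{L}^\T\|_\infty<\delta/3.
\label{eq:residual}
\end{equation}
The matrix $\mathsf{L}\mathsf{D}\mathsf{L}^\T$ is computed exactly by one dense product for each separator.
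This takes $O(\sum_j8^j(q/p)(p^2/4^j)^{\omega+\eta/2})=O(p^{2\omega-1+\eta}q)$ operations on numbers of $O(\log n)$ bits.

Let $m(\sigma)$ be the number of negative entries of $\mathsf{D}$.
The residual is symmetric, so \eqref{eq:residual} also bounds its spectral norm.
By Sylvester's law of inertia and Weyl's inequality, the eigenvalues $\lambda_i$ of $A$ satisfy
\[
\#\{i:\lambda_i\le\sigma-\delta/3\}\le m(\sigma)\le\#\{i:\lambda_i<\sigma+\delta/3\}.
\]
Hence, $m(\sigma_-)\le\#\{i:\lambda_i<a\}\le\#\{i:\lambda_i\le a\}\le m(\sigma_+)$.
The algorithm fails unless $m(\sigma_-)=m(\sigma_+)$, and this equality holds if $(a-\delta,a+\delta)$ contains no eigenvalue.
It treats $b$ in the same way and outputs the difference of the two counts.

It remains to find factors that satisfy \eqref{eq:residual}.
The leading principal submatrices of $A$ have at most $n^2$ eigenvalues in total.
Thus, each interval allowed for a shift contains a dyadic $\sigma$ of $O(\log n)$ bits at distance at least $\delta/(18n^2)$ from all of them.
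Then, all leading principal submatrices of $A-\sigma\mathrm{I}$ have inverses of norm $n^{O(1)}$, and all the corresponding Schur complements have norm $n^{O(1)}$.
In the exact factorization, the entries of $\mathsf{L}\mathsf{D}$ are entries of these Schur complements, and the diagonal entries of $\mathsf{D}^{-1}$ are entries of these inverses.
So the exact factors are bounded by $n^{O(1)}$.
Rounding them to $O(\log n)$ bits makes the residual smaller than $\delta/6$.
\end{proof}

This algorithm gives a $(\kappa,c)$-verifier for every $\kappa\ge1$.
On the grids of Theorem~\ref{th:main}(a), the two bounds differ essentially by the factor $p^{2(\omega-2)}$, so their exponents agree if $\omega=2$.
For $q=p^2$, the bound $\omega\le9/4$ of \cite{OpenAI2026} and Hypothesis~\ref{hyp:sat} place the optimal exponent of $n$ in $[5/4,11/8]$.

On a square grid, there are $O(4^j)$ separators of size $O(\sqrt{n}/2^j)$ at level $j$, and the same proof gives time $O(n^{\omega/2+\eta})$.
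Since $\omega<5/2$, Hypothesis~\ref{hyp:sat} implies that verification has a strictly larger exponent on cubic grids than on square grids.

\section{General sparse matrices}\label{sec:sparse}
Contour integral methods apply resolvents to an input matrix $V$ with $L$ columns, and rely on $V$ having a component along every eigenvector for $\Omega$.
Suppose that this is guaranteed in a strong form.
Namely, let $V$ consist of the first $L$ columns of the identity matrix, and suppose that
\begin{equation}
\|V^\T\boldsymbol{x}\|_2\ge1/2\quad\text{whenever}\quad A\boldsymbol{x}=\lambda\boldsymbol{x},\quad|\lambda|\le\rho,\quad\|\boldsymbol{x}\|_2=1.
\label{eq:visible}
\end{equation}
For $L=n$, this is no restriction.
The following theorem determines the exponent of verification under \eqref{eq:visible} for $L$ up to $\sqrt{n}$, whatever the value of $\omega$.

\begin{theorem}\label{th:sparse}
Consider verifiers that are required to work only for the pairs $(A,\rho)$ that satisfy \eqref{eq:visible} and have at most three nonzero entries in each row of $A$.
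\begin{enumerate}
\item[(a)] For all $\kappa$, $c$, and $L\le n$, there is a $(\kappa,c)$-verifier with time $O(Ln)$.
\item[(b)] Assume Hypothesis~\ref{hyp:cycle}, and let $L=\lceil n^\beta\rceil$ for a fixed rational $\beta\in(0,1/2]$.
For all $\kappa$ and $\varepsilon>0$, there is $c$ such that no $(\kappa,c)$-verifier has time $O(n^{1+\beta-\varepsilon})$.
\end{enumerate}
In particular, under Hypothesis~\ref{hyp:cycle} and for large enough $c$, no $(\kappa,c)$-verifier for all matrices with at most three nonzero entries per row has time $O(n^{3/2-\varepsilon})$.
\end{theorem}
\begin{proof}
(a) We may assume $n\ge64$.
The certificate is an $n\times L$ matrix $Y$.
The verifier checks $\|V-AY\|_{\mathsf{F}}<1/4$ and $\rho\|Y\|_{\mathsf{F}}<1/4$ in interval arithmetic with $O(\log n)$ bits.
If both hold, then an eigenpair as in \eqref{eq:visible} would make $V^\T\boldsymbol{x}=(V-AY)^\T\boldsymbol{x}+\lambda Y^\T\boldsymbol{x}$ a vector of norm less than $1/2$.
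So no such eigenpair exists.
If $\mu(A)\ge n\rho$, then $\rho\|A^{-1}V\|_{\mathsf{F}}\le\sqrt{L}/n\le1/8$, and $A^{-1}V$ rounded to $O(\log n)$ bits passes both checks.

(b) We may assume $\varepsilon<\beta$.
Take $g$ from Hypothesis~\ref{hyp:cycle} for $\varepsilon/2$, put $c=2(\kappa+g+1)$, and suppose that a verifier with the stated time exists.
Let a directed graph with a large number $M$ of edges be given.
Deterministic color coding \cite{Alon1995} gives, in nearly linear time, $O(\log M)$ partitions of the vertices into layers $X_0,\dots,X_{g-1}$ such that each cycle of length $g$ visits the layers of some partition in cyclic order.
Fix a partition and keep only the edges from each layer to the cyclically next one.
We may assume $|X_0|\le M$.
For $u,v\in X_0$, let $Z(v,u)\le M^g$ now denote the number of walks of length $g$ from $u$ to $v$.
A closed walk of this kind is a cycle, so it suffices to certify that the diagonal of $Z$ vanishes.

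Split $X_0$ into $O(M^{1-\beta})$ sets of size at most $M^\beta/2$.
For each such set $X$, read a candidate $\tilde{Z}$ for the principal submatrix $Z_X$ from the certificate, with entries in $\{0,\dots,M^g\}$.
Form an acyclic graph with the inputs $X$, the layers $X_1,\dots,X_{g-1}$, and a copy of $X$ as the outputs, and give its edges weight one.
Add an edge of weight $-\tilde{Z}(v,u)$ from the input $u$ to the output $v$ whenever this weight is nonzero.
Since $\beta\le1/2$, there are $O(M)$ edges.
Replace each vertex by a chain of edges of weight one that first collects its incoming edges and then emits its outgoing edges, one at each vertex of the chain.
The first vertex of the chain of an input is the new input, and the last vertex of the chain of an output is the new output.
After adding isolated vertices, we obtain a network with $M\le N=O(M)$ vertices, transfer matrix $E=Z_X-\tilde{Z}$, and gain bound $\Gamma=2M^g$.

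Put $n=2N$, $t=n^\kappa N\Gamma\le n^{\kappa+g+1}$, and $\rho=t^{-2}$, and let $A$ be the matrix $S$ in \eqref{eq:GS}.
All heights are at most $n^c$.
By Lemma~\ref{lem:inverse}, we have $\mu(A)\le\rho$ if $E\ne0$, and $\mu(A)\ge n^\kappa\rho$ if $E=0$.
The same lemma shows that the entries of
\[
A^{-1}=\begin{bmatrix}0&G^{-\T}\\G^{-1}&0\end{bmatrix}
\]
of modulus greater than $\Gamma t$ lie in $2|X|\le L$ known rows.
The other rows form a matrix of norm at most $N\Gamma t$.
Permute the coordinates so that the former rows come first.
A unit eigenvector with $|\lambda|\le\rho$ satisfies $\boldsymbol{x}=\lambda A^{-1}\boldsymbol{x}$, so its last $n-L$ entries have norm at most $\rho N\Gamma t=n^{-\kappa}\le1/2$.
Thus, \eqref{eq:visible} holds for every candidate $\tilde{Z}$.

The verifier therefore accepts some certificate if and only if $\tilde{Z}=Z_X$, in which case we can read off the diagonal of $Z_X$.
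The total time is $O(M^{1-\beta}M^{1+\beta-\varepsilon}\log M)=O(M^{2-\varepsilon/2})$, which contradicts the choice of $g$.
The last assertion of the theorem follows from the case $\beta=1/2$.
\end{proof}

The same reductions apply to two other basic tasks of verified computation: bounding the norm of an inverse and proving positive definiteness.

\begin{corollary}\label{cor:other}
Assume Hypothesis~\ref{hyp:sat} and let $\theta=5/4$, or assume Hypothesis~\ref{hyp:cycle} and let $\theta=3/2$.
For all $\kappa\ge1$ and $\varepsilon>0$, there is $c$ such that no algorithm with certificates does either of the following in time $O(n^{\theta-\varepsilon})$, for matrices of order $n$ and data of height at most $n^c$.
\begin{enumerate}
\item[(a)] Given a nonsingular triangular matrix $G$ with at most three nonzero entries per row and $\zeta>0$, accept no certificate if $\|G^{-1}\|_2\ge\zeta$, and some certificate if $\|G^{-1}\|_2\le n^{-\kappa}\zeta$.
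\item[(b)] Given a symmetric matrix with at most seven nonzero entries per row, accept no certificate if it is not positive definite, and some certificate if its smallest eigenvalue is at least $n^{-c}$.
\end{enumerate}
\end{corollary}
\begin{proof}
For a network with $n=N$ vertices, take $G$ from \eqref{eq:GS} with $t=N^{\kappa+1}\Gamma$, and put $\zeta=t^2$.
By Lemma~\ref{lem:inverse}, the two cases in (a) correspond to $E\ne0$ and $E=0$.
Since $G$ has at most three nonzero entries in each row and column, $G^\T G-t^{-4}\mathrm{I}$ has at most seven in each row.
This matrix is not positive definite if $E\ne0$, and its smallest eigenvalue is at least $t^{-4}$ if $E=0$.
Hence, either algorithm certifies $E=0$ in time $O(N^{\theta-\varepsilon})$ whenever $\Gamma$ is bounded by a fixed power of $N$ and $c$ is large enough.
Using it in the proof of Theorem~\ref{th:main} with $\alpha=2$, or of Theorem~\ref{th:sparse} with $\beta=1/2$, gives the contradiction.
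\end{proof}

\section{Conclusions}\label{sec:conclusions}
We studied whether the number of eigenvalues in an interval can be verified at about the cost of a few residuals.
Under Hypothesis~\ref{hyp:sat}, this is impossible in the worst case, even for discrete Schr\"odinger operators with data of $O(\log n)$ bits and an interval far from the spectrum relative to its radius.
On elongated three-dimensional grids, the lower bound matches the size of the nested dissection factor.
Under Hypothesis~\ref{hyp:cycle}, the exponent for general sparse matrices lies between $3/2$ and $2$.

All our lower bounds are conditional.
The optimal exponent for general sparse matrices remains open, and so does the gap between $5/4$ and $2\omega/3$ on cubic grids.
It would also be useful to know which assumptions on the potential allow verification in nearly linear time.

\appendix
\section{Routing in a three-dimensional grid}
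The following lemma uses the familiar layout in which each vertex has its own vertical line and each edge has its own height.

\begin{lemma}\label{lem:routing}
For every $c_0$, there is an integer $C$ with the following property.
Let a simple graph with degrees between one and three be placed in $[p_1]\times[p_2]\times[p_3]$ with load $c_0$.
Then, one can find in linear time an induced subgraph of the grid $[Cp_1]\times[Cp_2]\times[Cp_3]$ that arises from the graph by replacing each edge with a path of even length at most $C$.
\end{lemma}
\begin{proof}
Denote the position of a vertex $v$ by $\boldsymbol{a}(v)$.
Orient each edge arbitrarily, and give it the position of its first end.
At most $3c_0$ edges have the same position.
Label each vertex and each edge by its position modulo four and its index among the vertices or edges at that position.
With $\chi=192c_0$, this gives labels $f(v),f(e)\in[\chi]$.
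Two vertices, or two edges, have different labels if their positions are within distance three in the maximum norm.
Put
\[
X_v=\chi a_1(v)+f(v),\quad Y_v=\chi a_2(v)+f(v),\quad Z_e=\chi a_3(e)+f(e).
\]
The \emph{route} of an edge $e$ from $u$ to $v$ runs at height $Z_e$ from $(X_u,Y_u)$ to $(X_v,Y_u)$ and then to $(X_v,Y_v)$.
The \emph{pillar} of $v$ is the vertical segment over $(X_v,Y_v)$ between the lowest and highest $Z_e$ with $e\ni v$.

Each route or pillar lies in cells $\chi\boldsymbol{a}+[\chi]^3$ with $\boldsymbol{a}$ within distance one of its position.
So two of them can meet only if their positions are within distance two.
By the choice of the labels, distinct pillars are disjoint, and so are distinct routes.
If the route from $u$ to $v$ meets the pillar of $w$, then $w$ is within distance three of both $u$ and $v$, and $Y_w=Y_u$ or $X_w=X_v$.
Hence, $w\in\{u,v\}$, and the common point is an end of the route.
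At most three routes end on each pillar, at distinct heights.
Represent $v$ by the middle one of these ends if there are three, and by any of them otherwise.
The union of the pillars and routes is then a subdivision of the graph, with paths of length at most $10\chi$.

Finally, double all coordinates and insert the midpoints of the unit edges used.
All paths now have even length.
An old point has three even coordinates, and a midpoint has exactly one odd coordinate.
So two of these points are neighbors in the grid only if one is a midpoint and the other is an end of its unit edge.
Hence, the subgraph is induced, and $C=20\chi$ suffices.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Alon1995}
N.~Alon, R.~Yuster, and U.~Zwick, Color-coding, J. ACM 42 (1995), 844--856.

\bibitem{Ancona2019}
B.~Ancona, M.~Henzinger, L.~Roditty, V.~Vassilevska Williams, and N.~Wein, Algorithms and hardness for diameter in dynamic graphs, Proc. ICALP, 2019.

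\bibitem{Behnke1988}
H.~Behnke, Inclusion of eigenvalues of general eigenvalue problems for matrices, Computing Suppl. 6 (1988), 69--78.

\bibitem{Bennett2024}
H.~Bennett, K.~Gajulapalli, A.~Golovnev, and E.~Warton, Matrix multiplication verification using coding theory, arXiv:2309.16176.

\bibitem{Carmosino2016}
M.~L.~Carmosino, J.~Gao, R.~Impagliazzo, I.~Mihajlin, R.~Paturi, and S.~Schneider, Nondeterministic extensions of the strong exponential time hypothesis and consequences for non-reducibility, Proc. ITCS, 2016.

\bibitem{Chen2026}
X.~Chen, Deterministic verification and computation of real matrix products have the same arithmetic exponent, arXiv:2611.34814.

\bibitem{Chukhin2024}
N.~Chukhin, A.~S.~Kulikov, I.~Mihajlin, and A.~Smirnova, Conditional complexity hardness: Monotone circuit size, matrix rigidity, and tensor rank, arXiv:2411.02936.

\bibitem{Demmel2001}
J.~Demmel, B.~Diament, and G.~Malajovich, On the complexity of computing error bounds, Found. Comput. Math. 1 (2001), 101--125.

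\bibitem{DiNapoli2016}
E.~Di Napoli, E.~Polizzi, and Y.~Saad, Efficient estimation of eigenvalue counts in an interval, Numer. Linear Algebra Appl. 23 (2016), 674--692.

\bibitem{Dixon1983}
J.~D.~Dixon, Estimating extremal eigenvalues and condition numbers of matrices, SIAM J. Numer. Anal. 20 (1983), 812--814.

\bibitem{DumasKaltofen2014}
J.-G.~Dumas and E.~Kaltofen, Essentially optimal interactive certificates in linear algebra, Proc. ISSAC, 2014; arXiv:1401.4567.

\bibitem{Freivalds1979}
R.~Freivalds, Fast probabilistic algorithms, Proc. MFCS, 1979.

\bibitem{George1973}
A.~George, Nested dissection of a regular finite element mesh, SIAM J. Numer. Anal. 10 (1973), 345--363.

\bibitem{Hoffman1973}
A.~J.~Hoffman, M.~S.~Martin, and D.~J.~Rose, Complexity bounds for regular finite difference and finite element grids, SIAM J. Numer. Anal. 10 (1973), 364--369.

\bibitem{IMT2020}
A.~Imakura, K.~Morikuni, and A.~Takayasu, Verified partial eigenvalue computations using contour integrals for Hermitian generalized eigenproblems, J. Comput. Appl. Math. 369 (2020), 112543; arXiv:1904.06277.

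\bibitem{IMT2023}
A.~Imakura, K.~Morikuni, and A.~Takayasu, Verified eigenvalue and eigenvector computations using complex moments and the Rayleigh--Ritz procedure for generalized Hermitian eigenvalue problems, J. Comput. Appl. Math. 424 (2023), 114994; arXiv:2110.01822.

\bibitem{Kunnemann2018}
M.~K\"unnemann, On nondeterministic derandomization of Freivalds' algorithm: Consequences, avenues and algorithmic progress, Proc. ESA, 2018.

\bibitem{Lincoln2018}
A.~Lincoln, V.~Vassilevska Williams, and R.~Williams, Tight hardness for shortest cycles and paths in sparse graphs, Proc. SODA, 2018.

\bibitem{Lipton1979}
R.~J.~Lipton, D.~J.~Rose, and R.~E.~Tarjan, Generalized nested dissection, SIAM J. Numer. Anal. 16 (1979), 346--358.

\bibitem{Musco2018}
C.~Musco, P.~Netrapalli, A.~Sidford, S.~Ubaru, and D.~P.~Woodruff, Spectrum approximation beyond fast matrix multiplication: Algorithms and hardness, Proc. ITCS, 2018.

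\bibitem{OpenAI2026}
OpenAI, An upper bound of 9/4 for the matrix multiplication exponent, preprint, 2026, \texttt{github.com/openai/math}.

\bibitem{Rump2006}
S.~M.~Rump, Verification of positive definiteness, BIT 46 (2006), 433--452.

\bibitem{Rump2010}
S.~M.~Rump, Verification methods: Rigorous results using floating-point arithmetic, Acta Numer. 19 (2010), 287--449.

\bibitem{Williams2016}
R.~Williams, Strong ETH breaks with Merlin and Arthur: Short non-interactive proofs of batch evaluation, Proc. CCC, 2016.

\bibitem{Yamamoto2001}
N.~Yamamoto, A simple method for error bounds of eigenvalues of symmetric matrices, Linear Algebra Appl. 324 (2001), 227--234.
\end{thebibliography}

\end{document}
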